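# A Short Proof of the Efficiency and Coverage Theorems for Honest Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong and Kolesár (2020) showed that kernels have the same relative efficiency for honest confidence intervals as for estimation. They also showed that, at the minimax mean squared error bandwidth, the honest critical value is determined by the rate of convergence. This paper gives a shorter, self-contained proof of these results and of the theorem that applies them to local polynomial regression. The main device is to take the worst case over the parameter space before taking quantiles, so that one inequality replaces a general theory of loss functions. The argument also corrects a bias constant for asymmetric kernels.

## 1 Introduction

When a kernel estimator of a parameter $T(f)$ uses a well-chosen bandwidth, its bias is comparable to its standard deviation. A confidence interval (CI) must allow for this bias if it is to be honest in the sense of Li (1989), that is, valid uniformly over a class $\mathcal F$ of functions $f$. Armstrong and Kolesár (2020, henceforth AK) do so by enlarging the critical value.

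Their theory consists of three theorems, whose numbers are kept here. Theorem 2.1 finds the optimal bandwidth and the efficiency of a kernel under a general performance criterion. Theorem 2.2 gives the coverage and efficiency of the CI built on the bandwidth that minimizes worst-case root mean squared error (RMSE). Both assume that the estimator performs like a normal one, and Theorem 3.1 proves that local polynomial estimators do.

I prove all three from two observations. First, a weighted geometric mean of the leading bias and standard deviation does not depend on the bandwidth. This reduces Theorem 2.1 to one chain of inequalities. Second, worst-case coverage is a single monotone function of the length of the CI, and the CI criteria are quantiles of such functions. A uniform bound on the error of a normal approximation passes through the worst case unchanged, so it bounds these quantiles directly. The saving is modest for Theorems 2.1 and 2.2, whose original proofs are short. It is substantial for Theorem 3.1, where most of the original work lies.

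The theorems are AK's, and theirs is the only earlier proof I know. The CIs come from Donoho (1994) and the scaling argument from Donoho and Low (1992). For squared error, separating the kernel from the bandwidth is classical (see Marron and Nolan, 1988). The bias calculation uses ideas that AK also use: that of Sacks and Ylvisaker (1978) for Taylor classes, and Peano's kernel for Hölder classes (see also Dodin, 2021). Kolesár and Rothe (2018), Imbens and Wager (2019), and Noack and Rothe (2024) obtain honesty from a bias bound and a central limit theorem. Lemma B.1 below is a two-sided form of that argument, combined with the standard passage between distribution functions and quantiles (van der Vaart, 1998, Lemma 21.2).

Section 2 states the general theorems and Section 3 the application. Section 4 compares the proofs with the original ones. The two appendices contain the proofs.

## 2 General results

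Let $\hat T=\hat T(h;k)$ estimate $T(f)$ from $n$ observations, using bandwidth $h$ and kernel $k$. The function $f$ lies in a class $\mathcal F$ with smoothness constant $M$, and both may depend on $n$. Given $\gamma_b>0>\gamma_s$ and $B(k),S(k)>0$, put

$$
b=h^{\gamma_b}MB(k),\qquad s=h^{\gamma_s}n^{-1/2}S(k),\qquad t=b/s,\qquad r=\frac{\gamma_b}{\gamma_b-\gamma_s}.
$$

Write $b_n,s_n,t_n$ for the values at $h=h_n$. Typically $b_n$ and $s_n$ are the leading terms of the worst-case bias and the standard deviation:

$$
\overline{\operatorname{bias}}(\hat T):=\sup_{f\in\mathcal F}|E_f\hat T-T(f)|=b_n(1+o(1)),\qquad \operatorname{sd}_f(\hat T)=s_n(1+o(1))\ \text{ uniformly in } f. \tag{1}
$$

For each $n$, the map $h\mapsto t$ is an increasing bijection of $(0,\infty)$. Call $h_n$ *balanced* if $t_n$ is bounded away from $0$ and $\infty$. Equivalently, $h_n$ is of exact order $(nM^2)^{-1/[2(\gamma_b-\gamma_s)]}$.

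A *criterion* consists of a measure $R(h;k)$ of the worst-case performance of $\hat T(h;k)$, and its counterpart $\tilde R(b,s)$ for a normal estimator. The function $\tilde R$ is positive away from the origin and homogeneous of degree one.

To give examples, let $\Phi$, $\phi$ and $z_\beta$ be the standard normal distribution function, density and $\beta$ quantile. Let

$$
H(x;t)=\Phi(x-t)-\Phi(-x-t),\qquad x\ge0,
$$

be the distribution function of $|N(t,1)|$, and let $\operatorname{cv}_{1-\alpha}(t)$ be its $1-\alpha$ quantile. Define the nondecreasing functions

$$
H_n(x)=\inf_{f\in\mathcal F}P_f\big(|\hat T-T(f)|\le xs\big),\qquad G_n(x)=\inf_{f\in\mathcal F}P_f\big(T(f)-\hat T\le xs\big),
$$

and write $F^{-1}(\pi)=\inf\{x:F(x)\ge\pi\}$. AK's three criteria are then

$$
\begin{aligned}
R_{\rm RMSE}&=\sup_{f\in\mathcal F}\big(E_f(\hat T-T(f))^2\big)^{1/2}, & \tilde R_{\rm RMSE}&=\sqrt{b^2+s^2},\\
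R_{{\rm FLCI},\alpha}&=sH_n^{-1}(1-\alpha), & \tilde R_{{\rm FLCI},\alpha}&=s\operatorname{cv}_{1-\alpha}(b/s),\\
R_{{\rm OCI},\alpha,\beta}&=sG_n^{-1}(\beta)+b+z_{1-\alpha}s, & \tilde R_{{\rm OCI},\alpha,\beta}&=2b+(z_{1-\alpha}+z_\beta)s.
\end{aligned}
$$

The second is the half-length of the shortest honest fixed-length CI centered at $\hat T$. The third is the worst-case $\beta$ quantile of the excess length of the one-sided CI $[\hat T-b-z_{1-\alpha}s,\infty)$. For it, positivity of $\tilde R$ means $\beta>\alpha$.

Since $(1-r)\gamma_b+r\gamma_s=0$, the number

$$
a_n=b^{1-r}s^r=M^{1-r}n^{-r/2}S(k)^rB(k)^{1-r}
$$

does not involve $h$. Homogeneity therefore gives

$$
\tilde R(b,s)=s\tilde R(t,1)=a_n\,g_R(t),\qquad g_R(t):=t^{r-1}\tilde R(t,1). \tag{2}
$$

The two regularity conditions, AK's (4) and (7), read

$$
R(h_n;k)=\tilde R(b_n,s_n)(1+o(1))\quad\text{for every balanced }h_n, \tag{3}
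$$

$$
R(h_n;k)/a_n\to\infty\quad\text{whenever } t_n\to0\text{ or }t_n\to\infty. \tag{4}
$$

**Theorem 2.1.** *Let a criterion satisfy (3) and (4), and let $g_R$ have a unique minimizer $t_R^*\in(0,\infty)$. Denote the bandwidth at which $t=t^*_R$ by*

$$
h_R^*=\left(\frac{t_R^*S(k)}{n^{1/2}MB(k)}\right)^{1/(\gamma_b-\gamma_s)}.
$$

*(i) Both $M^{r-1}n^{r/2}\inf_{h>0}R(h;k)$ and $M^{r-1}n^{r/2}R(h_R^*;k)$ converge to $S(k)^rB(k)^{1-r}g_R(t_R^*)$.*

*(ii) If the conditions hold for kernels $k_1$ and $k_2$, then, whatever the criterion,*

$$
\frac{\inf_{h>0}R(h;k_1)}{\inf_{h>0}R(h;k_2)}\to\frac{S(k_1)^rB(k_1)^{1-r}}{S(k_2)^rB(k_2)^{1-r}}.
$$

*(iii) If the conditions hold for criteria $R_1$ and $R_2$, then $h^*_{R_1}/h^*_{R_2}=(t^*_{R_1}/t^*_{R_2})^{1/(\gamma_b-\gamma_s)}$. Under (1), the ratio $\overline{\operatorname{bias}}(\hat T)/\operatorname{sd}_f(\hat T)$ at $h_R^*$ converges to $t_R^*$, which is determined by the criterion and $r$.*

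For RMSE, $g_R(t)^2=t^{2r}+t^{2r-2}$, whose derivative has the sign of $rt^2-(1-r)$. Hence $t^*_{\rm RMSE}=\sqrt{1/r-1}$, and this fixes the critical value.

**Theorem 2.2.** *Let the conditions of Theorem 2.1 hold for $R_{\rm RMSE}$, and for $R_{{\rm FLCI},\tilde\alpha}$ at every $\tilde\alpha$ near $\alpha$. Take $h_n=h^*_{\rm RMSE}$, and let a standard error satisfy $\widehat{\operatorname{se}}/s_n\to1$ in probability, uniformly over $\mathcal F$. Then*

$$
\inf_{f\in\mathcal F}P_f\Big(|\hat T-T(f)|\le\widehat{\operatorname{se}}\cdot\operatorname{cv}_{1-\alpha}\big(\sqrt{1/r-1}\big)\Big)\to1-\alpha .
$$

*For given $\alpha$, the limiting efficiency of this CI is a function of $r$ alone:*

$$
\frac{\inf_{h>0}R_{{\rm FLCI},\alpha}(h;k)}{R_{{\rm FLCI},\alpha}(h^*_{\rm RMSE};k)}\to\frac{(t^*_{\rm FLCI})^{r-1}\operatorname{cv}_{1-\alpha}(t^*_{\rm FLCI})}{(t^*_{\rm RMSE})^{r-1}\operatorname{cv}_{1-\alpha}(t^*_{\rm RMSE})}.
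$$

## 3 Application to inference at a point

### 3.1 Setup and estimator

Let $y_i=f(x_i)+u_i$ for $i=1,\dots,n$, and let $T(f)=f(0)$. The $x_i$ are nonrandom points of $\mathcal X$, which is either $\mathbb R$ or $[0,\infty)$. For an integer $p\ge1$, the class $\mathcal F$ is one of the following:

- the *Taylor class*, in which $|f(x)-\sum_{j<p}f^{(j)}(0)x^j/j!|\le M|x|^p/p!$ on $\mathcal X$;
- the *Hölder class*, in which $f^{(p-1)}$ is $M$-Lipschitz on $\mathcal X$.

The estimator $\hat T$ is the intercept from a least squares fit of a polynomial of degree $q\ge p-1$, with weights $k(x_i/h)$. The kernel is bounded and vanishes outside some interval $[-A,A]$. With $m(\xi)=(1,\xi,\dots,\xi^q)'$, the equivalent kernel is

$$
k^*(\xi)=e_1'Q^{-1}m(\xi)k(\xi),\qquad Q=\int_{\mathcal X}m(\xi)m(\xi)'k(\xi)\,d\xi,
$$

where $e_1=(1,0,\dots,0)'$ and, as in AK, $Q$ is taken to be invertible.

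**Assumption 3.1.** *There is $d>0$ such that $(nh_n)^{-1}\sum_i\psi(x_i/h_n)\to d\int_{\mathcal X}\psi$ for all $h_n$ of exact order $(nM^2)^{-1/(2p+1)}$. Here $\psi$ is any product of $1$, $k$, $|k|$ or $k^2$ with a piecewise polynomial of bounded support.*

**Assumption 3.2.** *The $u_i$ are independent, with mean zero and variance $\sigma^2(x_i)$, where $\sigma^2$ is continuous and positive at $0$. For some $\eta>0$, $E|u_i|^{2+\eta}\le1/\eta$.*

AK impose Assumption 3.1 for all bounded $\psi$ of bounded support, but the smaller family suffices.

### 3.2 Theoretical results

Put $\kappa_v(\xi)=|\xi-v|^{p-1}/(p-1)!$ if $v$ lies strictly between $0$ and $\xi$, and $\kappa_v(\xi)=0$ otherwise. Let $K(v)=\int_{\mathcal X}k^*(\xi)\kappa_v(\xi)\,d\xi$. Set $\gamma_b=p$, $\gamma_s=-1/2$, and

$$
S(k)^2=\frac{\sigma^2(0)}{d}\int_{\mathcal X}(k^*)^2,\qquad
B(k)=\begin{cases}\int_{\mathcal X}|\xi^pk^*(\xi)|\,d\xi/p! & \text{(Taylor class)},\\[3pt] \int_{\mathbb R}|K(v)|\,dv & \text{(Hölder class)}.\end{cases}
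$$

These constants are positive, because $\int_{\mathcal X}k^*=1$ and $|K^{(p)}|=|k^*|$ almost everywhere on $\mathcal X$.

**Theorem 3.1.** *Let $h_n$ be of exact order $(nM^2)^{-1/(2p+1)}$, with $nh_n\to\infty$. Under Assumption 3.1, $\overline{\operatorname{bias}}(\hat T)=Mh_n^pB(k)(1+o(1))$ for both classes. If Assumption 3.2 also holds, then $h_n$ satisfies (1), and it satisfies (3) for the RMSE, FLCI and OCI criteria.*

Thus $r=2p/(2p+1)$. For $p=2$, the 95% critical value is $\operatorname{cv}_{0.95}(1/2)\approx2.18$. As in AK, condition (4) remains a hypothesis of the efficiency statements. The proof of coverage does not use it.

**Remark 3.1.** In the present notation, AK state the Hölder constant as $\int_0^\infty|K(v)+K(-v)|\,dv$. This equals $B(k)$ at a boundary point, where $K(-v)=0$. It also equals $B(k)$ at an interior point with $k$ symmetric, where $K(-v)=K(v)$. These cases include all the kernels they tabulate.

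Otherwise their expression can be too small. Take $\mathcal X=\mathbb R$, $p=2$, $q=1$, and let $k$ be the indicator of $[-1,5]$, so that $k^*(\xi)=(7-2\xi)/18$ on that interval. For $1/2<v<1$, one has $K(v)=(5-v)^2(1-2v)/108<0<K(-v)$. AK's proof treats the two half-lines separately, so the slip is only in the stated formula.

## 4 Comparison with the original proofs

For Theorem 2.1, AK solve for $h$ in terms of $t$, substitute, and argue by contradiction. Here identity (2) replaces the substitution, and a near-optimal bandwidth gives the upper and lower bounds together. For Theorem 2.2, their comparison of the random half-length with two optimal half-lengths becomes a sandwich for the single function $H_n$. Both proofs rest on the same facts as AK's and are only more direct.

The structural change is in Theorem 3.1, which AK derive from three auxiliary theorems and two lemmas (their Supplemental Appendices B.1 and B.3). They represent each CI criterion as a homogeneous function of inverted worst-case risks. They establish continuity and strict monotonicity of the normal risks, using quasiconvexity. They then pass to subsequences of both functions and bandwidths.

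Inequality (5) below replaces these steps, and the sum of two inverted risks that defines the one-sided criterion becomes one quantile. The bias and variance are then read off from the limits in (6). AK's framework also covers other bounded loss functions. The three theorems do not need that extension, and I do not reprove it.

## Appendix A Proofs for Section 2

### A.1 Proof of Theorem 2.1

Let $V_n=\max\{0,\inf_hR(h;k)/a_n\}$. By (2) and (3), $R(h_R^*;k)/a_n\to g_R(t_R^*)>0$, so $\limsup V_n\le g_R(t_R^*)$.

Choose $h_n$ with $R(h_n;k)/a_n\le V_n+1/n$. This sequence is balanced, because a subsequence with $t_n\to0$ or $t_n\to\infty$ could be filled out to a full sequence violating (4). So (2) and (3) apply to it, and

$$
g_R(t_R^*)\le g_R(t_n)=(1+o(1))\frac{R(h_n;k)}{a_n}\le V_n+o(1).
$$

Hence $V_n\to g_R(t_R^*)>0$, which proves (i). Part (ii) is the ratio of two instances of (i). Part (iii) follows from the formula for $h_R^*$, at which $b_n/s_n=t_R^*$. ∎

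### A.2 Proof of Theorem 2.2

Let $t=\sqrt{1/r-1}$ and $c=\operatorname{cv}_{1-\alpha}(t)$, and let $\pi_n$ be the worst-case coverage. For $x$ near $c$, condition (3) at the level $1-\tilde\alpha=H(x;t)$ says that $H_n^{-1}(H(x;t))\to x$. For small $\varepsilon>0$ and large $n$, taking $x=c\pm2\varepsilon$ gives the outer inequalities in

$$
H(c-2\varepsilon;t)-o(1)\le H_n(c-\varepsilon)-o(1)\le\pi_n\le H_n(c+\varepsilon)+o(1)\le H(c+2\varepsilon;t)+o(1).
$$

The inner ones hold because $\sup_fP_f(|c\,\widehat{\operatorname{se}}/s_n-c|>\varepsilon)\to0$. Letting $\varepsilon\downarrow0$ yields $\pi_n\to H(c;t)=1-\alpha$.

For the efficiency claim, divide the numerator and denominator by $a_n$. Apply Theorem 2.1(i) to the former, and (2) and (3) to the latter. ∎

## Appendix B Proofs for Section 3

Two textbook limit theorems are used.

- *Lyapunov's theorem.* Row sums of a triangular array of independent mean-zero variables converge in law to $N(0,1)$ if the sum of the variances tends to $1$ and, for some $\eta>0$, the sum of the absolute moments of order $2+\eta$ tends to $0$.
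- *Pólya's theorem* (van der Vaart, 1998, Lemma 2.11). If $Z_n$ converges in law to $Z\sim N(0,1)$, then $P(Z_n\in I)\to P(Z\in I)$ uniformly over intervals $I$.

### B.1 From a normal approximation to the CI criteria

**Lemma B.1.** *Let $h_n$ be balanced, and write $(\hat T-T(f))/s_n=\tau_n(f)+Z_{n,f}$. Suppose that $\tau_n(f)$ is nonrandom, with supremum $t_n+o(1)$ and infimum $-t_n+o(1)$ over $\mathcal F$. Suppose also that $Z_{n,f_n}$ converges in law to $Z\sim N(0,1)$ under every sequence $f_n\in\mathcal F$. Then $h_n$ satisfies (3) for the FLCI and OCI criteria.*

*Proof.* Let $\delta_n$ be the supremum of $|P_f(Z_{n,f}\in I)-P(Z\in I)|$ over $f\in\mathcal F$ and intervals $I$. Pólya's theorem, applied along functions $f_n$ that nearly attain this supremum, gives $\delta_n\to0$. For every interval $I$,

$$
\Big|\inf_fP_f\big(\tau_n(f)+Z_{n,f}\in I\big)-\inf_fP\big(\tau_n(f)+Z\in I\big)\Big|\le\delta_n. \tag{5}
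$$

For $I=[-x,x]$, the probability $P(\tau+Z\in I)$ is $H(x;|\tau|)$. It is nonincreasing in $|\tau|$, since $\partial_tH(x;t)=\phi(x+t)-\phi(x-t)\le0$ for $t\ge0$. For $I=[-x,\infty)$, it is $\Phi(x+\tau)$, which increases in $\tau$. Both are 1-Lipschitz in $\tau$. So (5) gives a sequence $\varepsilon_n\to0$ with

$$
\sup_{x\ge0}|H_n(x)-H(x;t_n)|\le\varepsilon_n,\qquad \sup_x|G_n(x)-\Phi(x-t_n)|\le\varepsilon_n.
$$

Consequently, for large $n$,

$$
\operatorname{cv}_{1-\alpha-\varepsilon_n}(t_n)\le H_n^{-1}(1-\alpha)\le\operatorname{cv}_{1-\alpha+\varepsilon_n}(t_n),\qquad z_{\beta-\varepsilon_n}\le G_n^{-1}(\beta)-t_n\le z_{\beta+\varepsilon_n}.
$$

The sequence $t_n$ is bounded, and $\operatorname{cv}_{1-\alpha}(t)$ is jointly continuous in $(\alpha,t)$ because $\partial_xH>0$. Thus $R(h_n;k)/s_n=\tilde R(t_n,1)+o(1)$ for both criteria. Since $\tilde R(t_n,1)\ge\tilde R(0,1)>0$, this is (3). ∎

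### B.2 Proof of Theorem 3.1

**Weights.** Write $h=h_n$, $\xi_i=x_i/h$ and $\lambda=dnh$. Rescaling the regressors leaves the intercept unchanged, so $\hat T=\sum_iw_iy_i$, with

$$
w_i=\lambda^{-1}e_1'Q_n^{-1}m(\xi_i)k(\xi_i),\qquad Q_n=\lambda^{-1}\sum_im(\xi_i)m(\xi_i)'k(\xi_i).
$$

By Assumption 3.1, $Q_n\to Q$. Hence $|\lambda w_i-k^*(\xi_i)|\le o(1)|k(\xi_i)|$ uniformly in $i$, and $\max_i|w_i|=O(1/\lambda)$. Because $k^*$ is $k$ times a polynomial, the same assumption gives, for every piecewise polynomial $\psi$,

$$
\sum_iw_i\psi(\xi_i)\to\int_{\mathcal X}k^*\psi,\qquad\sum_i|w_i|\psi(\xi_i)\to\int_{\mathcal X}|k^*|\psi,\qquad\lambda\sum_iw_i^2\to\int_{\mathcal X}(k^*)^2. \tag{6}
$$

**Bias.** Since $\sum_iw_im(\xi_i)'=e_1'$, the estimator is unbiased for polynomials of degree at most $p-1$. Write $f(x)$ as its Taylor polynomial of degree $p-1$ plus $Mh^p\rho(x/h)$. The bias is then $Mh^p\sum_iw_i\rho(\xi_i)$. Both classes are closed under $f\mapsto-f$, so the smallest bias is minus the largest.

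In the Taylor class, $|\rho(\xi_i)|\le|\xi_i|^p/p!$. Equality with the sign of $w_i$ is attainable: tied design points have equal weights, and $\rho$ may be set to zero off the design. The largest value of $\sum_iw_i\rho(\xi_i)$ is therefore $\sum_i|w_i||\xi_i|^p/p!$, which tends to $B(k)$ by (6).

In the Hölder class, Taylor's formula with integral remainder shows that $\rho$ ranges exactly over the functions $\xi\mapsto\int\theta(v)\kappa_v(\xi)\,dv$ with $\theta$ measurable and $|\theta|\le1$. Here $\theta(v)=(\operatorname{sign}v)^p\rho^{(p)}(v)$. Thus

$$
\max_\rho\sum_iw_i\rho(\xi_i)=\max_{|\theta|\le1}\int\theta K_n=\int|K_n|,\qquad K_n(v):=\sum_iw_i\kappa_v(\xi_i).
$$

By (6), $K_n\to K$ pointwise and $|K_n|\le A^{p-1}\sum_i|w_i|=O(1)$. Each $K_n$ vanishes outside $[-A,A]$, so bounded convergence gives $\int|K_n|\to B(k)$.

**Variance.** For every $L>0$, Assumption 3.1 gives $1/h\ge(nh)^{-1}\#\{i:0\le\xi_i\le L\}\to dL$. Hence $h\to0$. Since $w_i=0$ unless $|x_i|\le Ah$, continuity of $\sigma^2$ at $0$ and (6) give

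$$
\operatorname{var}(\hat T)=\sum_iw_i^2\sigma^2(x_i)=s_n^2(1+o(1)).
$$

This completes the proof of (1).

**Criteria.** The variance does not depend on $f$, so $R_{\rm RMSE}^2=\overline{\operatorname{bias}}(\hat T)^2+\operatorname{var}(\hat T)$. Hence (1) implies (3) for RMSE.

For the CI criteria, let $\tau_n(f)$ be the bias divided by $s_n$. Its extreme values are $\pm t_n+o(1)$. The remaining term $Z_{n,f}=\sum_iw_iu_i/s_n$ has variance tending to $1$. Since $s_n^2$ is a constant multiple of $1/\lambda$,

$$
\sum_iE\left|\frac{w_iu_i}{s_n}\right|^{2+\eta}\le\frac1\eta\left(\frac{\max_i|w_i|}{s_n}\right)^{\eta}\sum_i\frac{w_i^2}{s_n^2}=O(\lambda^{-\eta/2})\to0
$$

uniformly in $f$. Lyapunov's theorem and Lemma B.1 finish the proof. ∎
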